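# A Short Proof and a Sharp Correction of a Tracking Bound Under Control-Derivative Dependent Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alamir, Dobrowolski and Mohammed (2016) stated an asymptotic tracking bound for a saturated output feedback whose rate of variation excites the disturbance. Their hypotheses confine a gain ratio $\mu$ to $(0,1/2)$. Under these hypotheses and for $\mu\le1/4$, we derive their bound from one scalar identity and a concavity argument. The proof allows a time-varying plant gain and shows that the bound is met in finite time. For every $\mu\in(1/4,1/2)$, the bound on the upper limit of the error fails for some admissible systems. We prove it there with an explicit factor below $1.144$, the smallest possible factor depending only on $\mu$.

## 1. Introduction

This paper revisits the main result, Proposition 4.1, of Alamir, Dobrowolski and Mohammed (2016), cited below as [ADM]. It concerns a controller with gains $\lambda,\lambda_f$ and a plant whose unknown gain is at least $\underline\alpha$. Put $\mu:=\lambda_f/(\lambda\underline\alpha)$. Under the hypotheses of [ADM], which force $\mu<1/2$, the situation is as follows:

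1. If $\mu\le1/4$, the stated bound holds after a finite time and has a short proof.
2. If $\mu>1/4$, the stated bound can be exceeded at arbitrarily late times, even with a constant plant gain. As an ultimate bound, the original statement therefore cannot be proved on its whole range.
3. On this remaining range, the bound holds once multiplied by an optimal factor $K(\mu)<1.144$.

The only earlier argument known to us is the original one. It uses three lemmas, a partition of the phase plane and a matrix convolution formula. That formula requires a constant plant gain. Its estimate [ADM, (44)] also places an absolute value outside an integral, which requires a kernel of constant sign. Here one lemma suffices and no differential equation is solved: the bound holds because a concave function cannot be negative between two zeros.

Two ideas are kept from [ADM]: absorbing the control rate by a small-gain inequality, and using the control margin to leave saturation. The substitution in the main proof is Liouville's normal form, and the comparison argument goes back to Sturm (1836). The threshold $1/4$ is the usual critical damping condition, and no novelty is claimed for it. We recall, without having rechecked, a similar restriction for a simpler plant in Alamir (2022). The worst-case periodic motions of Section 5 are of the kind familiar from Bulgakov's maximum deviation problem; see González (2011) and Aleksandrov et al. (2021). No result of these works is assumed.

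Section 2 states the problem and Section 3 lists the hypotheses. The bounds are proved in Section 4. Section 5 gives the counterexample, which also proves optimality, and Section 6 concludes.

Throughout, relations involving derivatives hold almost everywhere, and suprema and upper limits are essential ones. "Eventually" means for all sufficiently large times.

## 2. Problem Statement

The plant and the controller are

$$\dot y=\alpha(t)\,[u-g(t)+\ell(t)],\tag{1}$$

$$u=S(v),\qquad v:=z+\lambda(y_d-y),\qquad \dot z=\lambda_f(u-z).\tag{2}$$

Here $S$ is the projection onto $[\underline u,\bar u]$ and $y_d$ is constant. The unknown signals satisfy $0<\underline\alpha\le\alpha(t)\le\bar\alpha$ and $\underline g\le g(t)\le\bar g$. The term $\ell(t)$ stands for the output $\ell(t,\eta(t))$ of an internal dynamics driven by $\dot u$ and by an exogenous disturbance. This dynamics enters only through Assumption 3.2. Write

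$$\Delta_u:=\bar u-\underline u,\qquad\Delta_g:=\bar g-\underline g,\qquad h:=g-\ell.$$

As in [ADM], the object of study is a closed-loop trajectory defined for all $t\ge0$. The gain $\alpha$ is measurable, the signals $y,z,g,\ell$ are locally absolutely continuous, and the initial state is arbitrary. By (1)–(2), $v$ and $u$ are locally Lipschitz, with $|\dot u|\le|\dot v|$.

> **Problem.** Bound $\limsup_{t\to\infty}|y(t)-y_d|$ under the hypotheses of [ADM].

The bound in [ADM] is written with "lim". Since persistent disturbances are allowed, this limit need not exist, and the upper limit is the meaningful reading. The case where the limit exists is also covered below.

## 3. Working Assumptions

The following are the hypotheses of [ADM, Proposition 4.1]. A further one, the boundedness of $\eta$, is not needed.

**Assumption 3.1 (Margins).** For some $\varrho^\pm>0$, one has $\bar u\ge\bar g+\varrho^+$ and $\underline u\le\underline g-\varrho^-$.

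**Assumption 3.2 (Disturbances).** One has $|\dot g|\le\delta_g$ and, for some positive $c_0,c_1,d_0,d_1,\tau$,

$$|\ell(t)|\le c_0+c_1\sup_{[t-\tau,t]}|\dot u|,\qquad |\dot\ell(t)|\le d_0+d_1\sup_{[t-\tau,t]}|\dot u|.$$

Set $\varrho:=\min\{\varrho^-,\varrho^+\}$, $\beta:=\Delta_g+\max\{\varrho^-,\varrho^+\}$ and $\kappa:=\lambda\bar\alpha c_1$. Define

$$\varphi(\lambda):=\frac{\underline\alpha}{\Delta_u}\Big(1+\frac{c_1\underline\alpha}{1-\kappa}\Big)^{-1}\Big(\varrho-\frac{c_0+\kappa\beta}{1-\kappa}\Big),$$

and let $\lambda^*$ be the supremum of the $\sigma\le1/(\bar\alpha c_1)$ such that $\varphi\ge0$ on $(0,\sigma)$.

**Assumption 3.3 (Gains).** One has $c_0<\varrho$, $\;0<\lambda<\lambda^*$ and $0<\lambda_f<\lambda\varphi(\lambda)$.

Only the following consequence is used, obtained by dropping the middle factor of $\varphi$:

$$\kappa<1,\qquad \mu\Delta_u+\frac{c_0+\kappa\beta}{1-\kappa}<\varrho.\tag{3}$$

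Since $\Delta_u\ge2\varrho$, it gives $\mu<1/2$. The bound stated in [ADM] is $D/(\lambda\lambda_f)$, where

$$D:=\delta_g+d_0+d_1\delta_u,\qquad \delta_u:=\frac{\lambda\bar\alpha(\beta+c_0)+\lambda_f\Delta_u}{1-\kappa}.$$

## 4. Bounds on the Tracking Error

We use a standard small-gain observation. If $f\ge0$ is locally bounded, $0\le k<1$ and $b(t)\to\infty$, then

$$f(t)\le A+o(1)+k\sup_{[b(t),t]}f\quad\Longrightarrow\quad\limsup f\le\frac A{1-k}.\tag{4}$$

Indeed, $M(t):=\sup_{[0,t]}f$ satisfies $M\le C+kM$ for a constant $C$. So $f$ is bounded, and one can take upper limits.

Put $m(t):=\lambda_f/(\lambda\alpha(t))\in(0,\mu]$. Equations (1)–(2) give the identity

$$\dot v=\lambda\alpha\,[\,g-\ell-u+m(u-z)\,].\tag{5}$$

**Lemma 4.1 (Saturation ends).** **If** Assumptions 3.1–3.3 hold, **then** $z$ is bounded, and eventually $u=v$ and $|\dot h|\le D$.

*Proof.* Let $R:=\limsup\operatorname{dist}(u,[\underline g,\bar g])$, which is finite. Up to a vanishing term, $z$ is an exponentially weighted average of past values of $u$. Hence $z$ is bounded, $|u-z|\le\Delta_u+o(1)$, and $z$ lies within $R+o(1)$ of $[\underline g,\bar g]$. So does the convex combination $u-m(u-z)$. Thus (5) gives

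$$|\dot u(t)|\le\lambda\bar\alpha(\Delta_g+R+c_0)+o(1)+\kappa\sup_{[t-\tau,t]}|\dot u|,$$

and by (4),

$$\limsup|\dot u|\le\frac{\lambda\bar\alpha(\Delta_g+R+c_0)}{1-\kappa}.\tag{6}$$

Assumption 3.2 now yields

$$\limsup|m(u-z)-\ell|\le\Phi(R),\qquad\Phi(r):=\mu\Delta_u+\frac{c_0+\kappa(\Delta_g+r)}{1-\kappa}.$$

Fix $p>\bar g+\Phi(R)$. By (5), at late times $\dot v$ is below a negative constant whenever $u>p$. If $p<\bar u$, then $u>p$ is equivalent to $v>p$, so eventually $u\le p$. If $p\ge\bar u$, this conclusion is trivial. The same argument applies below $\underline g$, so $R\le\Phi(R)$.

The affine function $\Phi(r)-r$ is positive at $0$. It is negative at $\varrho$, by (3) and $\Delta_g+\varrho\le\beta$. Hence $R<\varrho$, so eventually $\underline u<u<\bar u$ and $u=v$. Moreover, (6) gives $\limsup|\dot u|<\delta_u$, so eventually $|\dot h|\le D$. $\square$

Now rescale the error and the time:

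$$x:=\lambda\lambda_f(y_d-y),\qquad s:=\int_0^t\lambda\alpha.$$

This change of time is bi-Lipschitz. Primes denote derivatives in $s$, and dots still denote derivatives in $t$. By (1), $x'=\lambda_f(h-u)$, so $x$ is $C^1$ with a locally absolutely continuous derivative, and $x''=m(\dot h-\dot u)$. Once $u=v$, equation (2) gives $\dot z=x$, and (5) gives $m\dot u=x'+mx$. Therefore, eventually,

$$\dot z=x,\qquad x''+x'=m(\dot h-x).\tag{7}$$

For $1/4<\mu<1/2$, define

$$\omega:=\sqrt{\mu-\tfrac14},\quad T:=\frac{\pi-\arctan2\omega}{\omega},\quad\gamma:=\sqrt\mu\,e^{-T/2},\quad K(\mu):=\frac{1+\gamma}{1-\gamma}.$$

Then $\omega T<\pi$ and $\sin\omega T=\omega/\sqrt\mu$. Also $T>3\pi/2$, so $\gamma<0.0671$ and $K(\mu)<1.144$.

**Proposition 4.1 (Main result).** **If** Assumptions 3.1–3.3 hold, **then**:

**(a)** For $\mu\le1/4$, eventually

$$|y(t)-y_d|<\frac{\delta_g+d_0+d_1\delta_u}{\lambda\lambda_f}.$$

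**(b)** For $\mu>1/4$,

$$\limsup_{t\to\infty}|y(t)-y_d|\le K(\mu)\,\frac{\delta_g+d_0+d_1\delta_u}{\lambda\lambda_f}.$$

**(c)** In either case, if $\lim_{t\to\infty}|y(t)-y_d|$ exists, it is zero.

*Proof.* Work on a half-line where (7) and $|\dot h|\le D$ hold. Put $\xi:=x-D$ and $F:=e^{s/2}\xi$. Then $\xi''+\xi'\le-m\xi$, that is, $F''\le(\frac14-m)F$. Since $m\le\mu$,

$$F''\le(\tfrac14-\mu)F\quad\text{wherever }F<0.\tag{8}$$

Moreover, $F<0$ at arbitrarily late times. Otherwise $\dot z=x\ge D>0$ eventually, whereas $z$ is bounded.

**Proof of (a).** If $F$ were not eventually negative, it would be negative on an interval between two of its zeros. By (8) it is concave there, which is impossible. So eventually $x<D$. The same argument applies to $-x$.

**Proof of (b).** Consider a late time $s$ with $\xi(s)>0$. It lies in an interval $(s_1,s_2)$ on which $\xi>0$ and at whose ends $\xi=0$, and $s_1\to\infty$ as $s\to\infty$. On this interval $\xi+\xi'$ decreases. Evaluating it at a maximum point of $\xi$ gives

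$$0<\xi(s)\le\xi'(s_1).$$

In particular, $F<0$ just before $s_1$. Let $s_0\ge s_1-T$ be the smallest number such that $F<0$ on $(s_0,s_1)$. There, (8) reads $F''+\omega^2F\le0$. Multiplying by $\sin\omega(\cdot-s_0)\ge0$ and integrating by parts gives

$$F'(s_1)\sin\omega(s_1-s_0)\le-\omega F(s_0).$$

The left side is positive, so $F(s_0)<0$, and minimality forces $s_0=s_1-T$. The inequality becomes $\xi'(s_1)\le\gamma\,(D-x(s_0))$. Hence

$$x(s)\le(1+\gamma)D+\gamma|x(s_0)|.$$

The same argument applies to $-x$, and times at which $|x|\le D$ need no estimate. By (4), $\limsup|x|\le K(\mu)D$.

**Proof of (c).** If $|x|$ had a nonzero limit, the continuous function $x=\dot z$ would eventually keep one sign and stay away from zero. Then $z$ would be unbounded. $\square$

**Remark 1.** By (3), case (a) is automatic when $\Delta_u\ge4\varrho$. It also covers the numerical tuning of [ADM], for which $\mu=0.0102/(17\times0.1)=0.006$.

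**Remark 2.** Treating $u-m(u-z)$ as a convex combination keeps the term $\lambda_f\Delta_u$ out of (6). This is why $\varphi$ can be used as printed, although a factor $\lambda$ is lost between (32) and (33) of [ADM]. Lemma 4.1 also needs neither equality in Assumption 3.1 nor $z(0)\in[\underline u,\bar u]$, which are used in [ADM, (20), (22)].

## 5. Illustrative Example

Fix $\mu\in(1/4,1/2)$. We construct periodic trajectories that satisfy all the assumptions and violate the uncorrected bound.

**The error signal.** Choose $\nu\in(0,\mu]$. Let $m=\mu$ on $[0,T]$ and $m=\nu$ afterwards, and let $\zeta$ solve

$$\zeta''+\zeta'+m\zeta=0,\qquad\zeta(0)=-1,\quad\zeta'(0)=0.$$

On $[0,T]$,

$$\zeta(s)=-e^{-s/2}\Big(\cos\omega s+\frac{\sin\omega s}{2\omega}\Big),$$

so $\zeta(T)=0$ and $\zeta'(T)=\gamma$. Since $\zeta\to0$ at infinity, $\zeta'$ has a first zero $P>T$. Put $r:=\zeta(P)$. As $\zeta+\zeta'$ decreases on $[T,P]$, one has $0<r\le\gamma$. Two cases matter:

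- If $\nu=\mu$, then $P=\pi/\omega$ and $r=e^{-\pi/(2\omega)}$.
- As $\nu\to0$, $\zeta$ converges in $C^1$ on compact subsets of $[T,\infty)$ to $\gamma(1-e^{T-s})$. Hence $P\to\infty$ and $r\to\gamma$.

On $[0,P]$, set $x:=1+2\zeta/(1-r)$. Then

$$x(P)=-x(0)=\frac{1+r}{1-r},\qquad x'(0)=x'(P)=0.$$

Extend $x$ and $m$ from $[0,P)$ by $x(s+P)=-x(s)$ and $m(s+P)=m(s)$. The extended $x$ is $C^1$ and satisfies $x''+x'=m(\pm1-x)$, with alternating signs.

**The plant.** Take $\lambda=\lambda_f=1$, $y_d=0$ and $\ell\equiv0$, with internal dynamics $\dot\eta=-\eta$. Let $t:=\int_0^sm$ and $\alpha:=1/m$, with $\underline\alpha=1/\mu$ and $\bar\alpha=1/\nu$. Define

$$y:=-x,\qquad z:=\int_0^tx\,dt,\qquad u:=x+z,\qquad g:=u+x'.$$

These signals are periodic, because $x$ is antiperiodic. They satisfy

$$\dot y=\alpha(u-g),\qquad u=z-y,\qquad\dot z=u-z,\qquad\dot g=\alpha(x'+x'')+x=\pm1.$$

**The assumptions.** Take $\delta_g=1$ and let $[\underline g,\bar g]$ be the range of $g$. Put $\varrho^\pm=\varrho$ and $[\underline u,\bar u]=[\underline g-\varrho,\bar g+\varrho]$. Since $\mu<1/2$, we can fix $\varrho$ so large that $u$ never saturates and $\mu\Delta_u<\varrho$. Then (1)–(2) hold, and so do Assumptions 3.1–3.2 with $c_0=c_1=d_0=d_1=\varepsilon$, for any $\varepsilon>0$.

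As $\varepsilon\to0$, $\varphi$ tends to $\varrho/(\mu\Delta_u)>1$ uniformly on $[0,2]$. So Assumption 3.3 holds for small $\varepsilon$. At the same time $D/(\lambda\lambda_f)\to1$, whereas

$$\limsup_{t\to\infty}|y(t)-y_d|=\frac{1+r}{1-r}>1.$$

The choice $\nu=\mu$ refutes the uncorrected bound with a constant plant gain. For $\mu=0.41$, the excess is about $4\%$. Letting $\nu\to0$ shows that $K(\mu)$ cannot be replaced by any smaller factor depending only on $\mu$.

## 6. Conclusion and Future Works

Under the hypotheses of [ADM], the stated tracking bound follows from identity (5) and concavity when $4\lambda_f\le\lambda\underline\alpha$. This threshold cannot be raised. Beyond it, the bound holds with the optimal factor $K(\mu)<1.144$. A remaining question is how long the error takes to enter the band of Proposition 4.1(a), in terms of the initial state.
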